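\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\fg}{\mathfrak g}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\law}{\overset{\mathrm{law}}{=}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Equalities in law for three Haar matrices]
{The characteristic polynomial on classical compact groups:\\ equalities in law for three Haar matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}[c]{0.85\linewidth}
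\footnotesize
{\sc Abstract.}
Bourgade, Nikeghbali and Rouault wrote $\det(\Id-G)$ as a product of independent variables when $G$ is Haar distributed on a compact group with enough reflections. We decompose the \emph{joint} law of the three determinants $\det(\Id-G_i^{-1}G_j)$ formed from three independent Haar matrices. The triple is a coordinatewise product of explicit independent triples, and all its dependence is carried by uniform random triangles on spheres. This holds on $SO(2n)$ and $USp(2n)$, on $U(N)$ for the squared moduli, and on $SO(2n+1)$ for a principal minor. It gives a Keating--Snaith formula with three exponents (Sections 1 and 2). We also show that the reflection hypothesis of the original recursion is necessary for every compact matrix group containing $-\Id$ (Section 3).

\medskip
{\sc R\'esum\'e.}
Trois matrices de Haar ind\'ependantes d\'efinissent trois d\'eterminants $\det(\Id-G_i^{-1}G_j)$. Nous \'ecrivons leur loi jointe comme celle d'un produit de triplets ind\'ependants explicites, pour $SO(2n)$, $USp(2n)$, $U(N)$ (carr\'es des modules) et $SO(2n+1)$ (un mineur principal). Nous montrons aussi que l'hypoth\`ese de r\'eflexion de Bourgade, Nikeghbali et Rouault est n\'ecessaire \`a leur r\'ecurrence d\`es que le groupe contient $-\Id$.
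\end{minipage}
\end{center}
\vspace{0.7cm}

Throughout, $(x)_a=\Gamma(x+a)/\Gamma(x)$, $\mu_\cG$ is the Haar probability measure of $\cG$, and $\beta_{p,p'}$ is a beta variable with parameters $p,p'$, with $\beta_{p,0}=1$. We write $\langle x,y\rangle=x^*y$. Vectors of $\RR^3$ are multiplied coordinate by coordinate.

\section{From one determinant to three, consequences}

\subsection{The joint equality in law.}
Let $\cG$ be a closed subgroup of $U(N)$, let $e$ be the first basis vector, and let $\cH\subset U(N-1)$ be its stabilizer in $\cG$. For a unit vector $x\neq e$, the unique unitary reflection sending $e$ to $x$ is
$$R_x=\Id-\frac{(e-x)(e-x)^*}{1-\langle x,e\rangle}.$$
Say that (R) holds if $R_x\in\cG$ for every $x\ne e$ in the orbit $\cG e$. Bourgade, Nikeghbali and Rouault \cite[Theorem 1.2]{BNR} proved that (R) implies
\begin{equation}\label{old}
\det(\Id_N-G)\law(1-\langle e,Ge\rangle)\det(\Id_{N-1}-H),
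\end{equation}
where $G\sim\mu_\cG$ and $H\sim\mu_\cH$ are independent. On $U(N)$, iteration gives the product decomposition of \cite{BHNY}, and hence the moments found by Keating and Snaith \cite{KS1}. Decompositions of this kind are also known for the orthogonal and symplectic groups, for Ewens measures and for circular ensembles \cite{KN,BHNY,Ewens,CJ}. Related moment formulas hold on exceptional groups \cite{KLR}. Each of these results concerns a single random matrix.

Section 3 shows that there is little room to weaken (R). Our main result strengthens the conclusion instead. One may regard $\det(\Id-G)$ as attached to a pair of Haar matrices, through $G=G_1^{-1}G_2$. Three matrices give three such determinants. They are pairwise independent but not independent, so the results above do not determine their joint law.

To each classical group we attach a function $Z\geq0$ and a list $\mathcal P$ of pairs $(p,q)$, counted with repetitions. In the table, $1\le j\le n$, and $G^{(2n)}$ is the upper left block of $G$ of order $2n$. It is used because $\det(\Id-G)$ vanishes on $SO(2n+1)$.
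$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\cG&Z(G)&\mathcal P\\ \hline
SO(2n)&\det(\Id-G)&(j-\frac12,\ n+j-1)\\
SO(2n+1)&\det(\Id_{2n}-G^{(2n)})&(j-\frac12,\ n+j)\\
USp(2n)&\det(\Id-G)&(j+\frac12,\ n+j+1)\\
U(2n)&|\det(\Id-G)|^2&(j-\frac12,\ n+j)\ \text{and}\ (j+\frac12,\ n+j)\\
U(2n+1)&|\det(\Id-G)|^2&\text{the pairs of $SO(2n+2)$ and of $USp(2n)$}
\end{array}
$$
Here $n\geq1$, and $n=0$ is allowed in the last line. The decomposition has two kinds of factors.
\begin{enumerate}
\item For independent uniform points $x_1,x_2,x_3$ on the unit sphere of $\RR^{q+1}$, let
$$T_q=\big(|x_2-x_3|^2,\ |x_3-x_1|^2,\ |x_1-x_2|^2\big).$$
\item Let $W$ be the product over $(p,q)\in\mathcal P$ of independent variables $\beta_{p,\,q/2-p}$, with one modification. For $U(2n)$, the two pairs with $j=n$ together contribute a single independent factor $e^{-Y_n}$, where $Y_n$ is compound Poisson with L\'evy measure
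$$e^{-(n-1/2)t}\tanh(t/4)\,\frac{dt}{t},\qquad t>0.$$
All the other pairs satisfy $p\le q/2$, so $W$ is well defined.
\end{enumerate}

\begin{thm}\label{main}
Let $\cG$ be one of the groups in the table, and let $G_1,G_2,G_3$ be independent with law $\mu_\cG$. Put
$$Z_1=Z(G_2^{-1}G_3),\qquad Z_2=Z(G_3^{-1}G_1),\qquad Z_3=Z(G_1^{-1}G_2).$$
Then
\begin{equation}\label{mainlaw}
(Z_1,Z_2,Z_3)\law(W_1,W_2,W_3)\prod_{(p,q)\in\mathcal P}T_q,
\end{equation}
where the $W_i$ are copies of $W$, there is one triangle for each member of $\mathcal P$, and all these are independent. For complex $a,b,c$ with nonnegative real parts,
\begin{equation}\label{mainmom}
\E\big[Z_1^aZ_2^bZ_3^c\big]=\prod_{(p,q)\in\mathcal P}4^{a+b+c}\,
\frac{(p)_a(p)_b(p)_c\,(q)_{a+b+c}}{(q)_{a+b}(q)_{b+c}(q)_{c+a}}.
\end{equation}
\end{thm}

The proof is in Section 2. The matrices $A=G_2^{-1}G_3$ and $B=G_3^{-1}G_1$ are independent and Haar distributed, and $Z(G^{-1})=Z(G)$. So the theorem also gives the joint law of $(Z(A),Z(B),Z(AB))$. The known law of $Z(G)$ is the case $b=c=0$. The theorem says nothing about the arguments of the determinants on $U(N)$, nor about the permutation groups treated in \cite{BNR}.

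\begin{rem}
Integrals of three kernels around a triangle are named after Bernstein and Reznikov, who evaluated one on the circle \cite{BR}. Deitmar \cite{De} treated Euclidean distances on spheres. Other kernels on spheres were studied in \cite{CKOP,BKZ,Cl}. These works contain \eqref{mainmom} for the groups of rank one: $U(1)=SO(2)$ and $USp(2)$ are spheres, and the case of $SO(3)$ is \cite[Theorem 1.1]{CKOP} on $S^3$. To our knowledge, \eqref{mainmom} in general rank and the decomposition \eqref{mainlaw} are new. From Clerc, Kobayashi, {\O}rsted and Pevzner \cite{CKOP} we take the idea of computing such an integral as a trace and summing it by Dougall's formula.
\end{rem}

\subsection{Examples: the unitary group, Ewens measures.}
The dependence between the three determinants is measured by
$$K_q(a,b,c)=\frac{(q)_a(q)_b(q)_c\,(q)_{a+b+c}}{(q)_{a+b}(q)_{b+c}(q)_{c+a}},$$
which equals $1$ when one of $a,b,c$ is zero. On $U(N)$, formula \eqref{mainmom} reads as follows; see \eqref{KS} below for the marginals.

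\begin{cor}\label{unitary}
Let $A,B$ be independent with law $\mu_{U(N)}$, and let
$m_N(a)=\prod_{j=1}^N\Gamma(j)\Gamma(j+2a)/\Gamma(j+a)^2$. For $a,b,c$ with nonnegative real parts,
\begin{multline*}
\E\Big[|\det(\Id-A)|^{2a}\,|\det(\Id-B)|^{2b}\,|\det(\Id-AB)|^{2c}\Big]\\
=m_N(a)\,m_N(b)\,m_N(c)\prod_{q=\lfloor N/2\rfloor+1}^{N}K_q(a,b,c)\prod_{q=\lceil N/2\rceil+1}^{N}K_q(a,b,c).
\end{multline*}
\end{cor}

For $a=b=c=1$ and $N=1,2,3$, the values are $6$, $64/3$ and $50$. Independence would give $8$, $27$ and $64$.

The Ewens measures of \cite{Ewens} with real parameter have a density proportional to a power of $Z$. That paper splits the determinant of one matrix with such a law. We can now treat a product of two.

\begin{cor}
Let $\cG$ be $U(N)$, $SO(2n)$ or $USp(2n)$, and let $a,b\geq0$. Let $A,B$ be independent, with densities proportional to $Z^a$ and $Z^b$ with respect to $\mu_\cG$. Then
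$$Z(AB)\law W\prod_{(p,q)\in\mathcal P}t_q,$$
where the factors are independent, $t_q\in[0,4]$, and for $c\ge0$
$$\E\,t_q^c=4^c\,\frac{(q/2)_c\,(q+a+b)_c}{(q+a)_c\,(q+b)_c}.$$
\end{cor}

\begin{proof}
Bias both sides of \eqref{mainlaw} by the $a$-th power of the first coordinate times the $b$-th power of the second. This weight is multiplicative, so the factors stay independent, and the law of $W_3$ is unchanged. Let $t_q$ be the third coordinate of the biased $T_q$. Its moments follow from \eqref{sphere} below.
\end{proof}

\begin{rem}
The joint law of $\det(\Id-A)$, $\det(\Id-B)$, $\det(\Id-AB)$ on the full group $O(N)$ follows by conditioning on $\det A$ and $\det B$. If $N$ is even and both signs are positive, Theorem \ref{main} applies. Otherwise one of $A,B,AB$ has determinant $(-1)^{N+1}$, and so has the eigenvalue $1$. The other two are independent and uniform on their components, and only the known laws for one matrix are needed.
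\end{rem}

\section{Joint moments as Hankel determinants}

We compute the moments of integer order by expanding in characters.

\subsection{Results by Deitmar, Dougall and Selberg.}
The triple integral on the sphere (\cite{BR} for $q=1$, \cite{De}, \cite[Theorem 4.2]{CKOP}) states that, for $a,b,c$ with nonnegative real parts,
\begin{equation}\label{sphere}
\E\big[T_{q,1}^a\,T_{q,2}^b\,T_{q,3}^c\big]
=4^{a+b+c}\,\frac{(q/2)_a(q/2)_b(q/2)_c\,(q)_{a+b+c}}{(q)_{a+b}(q)_{b+c}(q)_{c+a}}.
\end{equation}

Dougall's ${}_5F_4$ sum \cite[Corollary 3.5.2]{AAR} gives, for integers $x,y,z\geq0$ and $q\geq1$,
\begin{equation}\label{dougall}
\sum_{k\geq0}\delta_q(k)\,\frac{(-x)_k(-y)_k(-z)_k}{(q+x)_k(q+y)_k(q+z)_k}=K_q(x,y,z).
\end{equation}
Here $(-x)_k$ is the rising factorial, $\delta_q(0)=1$, and $\delta_q(k)=(2k+q-1)(q)_{k-1}/k!$ for $k\ge1$. The sum is finite, and the case $q=1$ follows by continuity in $q$.

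Let $\Delta$ denote the Vandermonde product. Selberg's integral \cite[Theorem 8.1.1]{AAR} gives, for $\alpha,\alpha'>0$,
\begin{equation}\label{selberg}
\frac1{n!}\int_{[0,1]^n}\Delta(t)^2\prod_{j=1}^nt_j^{\alpha-1}(1-t_j)^{\alpha'-1}\,dt
=\prod_{j=0}^{n-1}\frac{j!\,\Gamma(\alpha+j)\Gamma(\alpha'+j)}{\Gamma(\alpha+\alpha'+n-1+j)}.
\end{equation}
By Andr\'eief's identity, the left side is the Hankel determinant of the moments of $t^{\alpha-1}(1-t)^{\alpha'-1}dt$. Hence
\begin{equation}\label{hankel}
\det\left(\frac{\Gamma(X+i+j)}{\Gamma(Y+i+j)}\right)_{0\le i,j<n}
=\prod_{j=0}^{n-1}\frac{j!\,(Y-X)_j\,\Gamma(X+j)}{\Gamma(Y+n-1+j)}
\end{equation}
for $Y>X>0$, and then for all $X,Y>0$ by analyticity.

Finally we recall the marginals \cite{KS1,KS2}: for $G\sim\mu_\cG$ and $a\ge0$,
\begin{equation}\label{KS}
\E\,Z(G)^a=\prod_{(p,q)\in\mathcal P}4^a\,\frac{(p)_a}{(q)_a}.
\end{equation}
For $U(N)$, the left side is $m_N(a)$ by \cite{KS1}. The duplication formula turns this into $\prod_{j\le N}4^a(\frac j2)_a(\frac{j+1}2)_a/(j)_a^2$, and cancelling common factors gives \eqref{KS}.

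To include $SO(2n+1)$, observe that on this group the function $t\mapsto\det(\Id-G\,\diag(1,\dots,1,t))$ is affine, vanishes at $t=1$, and equals $Z(G)$ at $t=0$. Taking $t=-1$, we get
\begin{equation}\label{shift}
Z(G)=F(GS),\qquad F(G)=\tfrac12\det(\Id+G),\quad S=\diag(-1,\dots,-1,1)\in\cG.
\end{equation}
For the other groups put $F=Z$ and $S=\Id$. In all cases $F$ is a class function. In terms of the angles $\theta_j$ of the maximal torus, $F=\prod_j4t_j$, where $t_j=\cos^2(\theta_j/2)$ for $SO(2n+1)$ and $t_j=\sin^2(\theta_j/2)$ otherwise. By Weyl's integration formula, the $t_j$ have a density proportional to the integrand of \eqref{selberg}, with $(\alpha,\alpha')=(\frac12,\frac12)$, $(\frac12,\frac32)$, $(\frac32,\frac32)$ for $SO(2n)$, $SO(2n+1)$, $USp(2n)$ respectively. This gives \eqref{KS} for these three groups.

\subsection{Expansion in characters.}
Let $r$ be the rank of $\cG$. We use the following data.
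$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c|c|c|c}
\cG&r&\kappa&h&\varpi(l)&I\\ \hline
U(N)&N&&(N-1)/2&\Delta(l)&\{0,1,\dots,N-1\}\\
SO(2n)&n&0&n-1&\Delta(l^2)&\{0,2,\dots,2n-2\}\\
SO(2n+1)&n&1&n-\frac12&\Delta(l^2)\prod l_j&\{1,3,\dots,2n-1\}\\
USp(2n)&n&2&n&\Delta(l^2)\prod l_j&\{1,3,\dots,2n-1\}
\end{array}
$$
Here $l^2=(l_1^2,\dots,l_n^2)$. Note that $\varpi(l)=\pm\det(l_j^k)_{k\in I,\,j\le r}$, and that $h=n-1+\kappa/2$ in the last three lines.

Put $L=h+\ZZ$. The irreducible characters are indexed by the strictly dominant $l\in L^r$, that is, by highest weights shifted by $\rho=(h,h-1,\dots)$. Weyl's formulas give $\chi_l=\mathcal A_l/\mathcal A_\rho$ and the dimension $d_l=\varpi(l)/\varpi(\rho)$, where $\mathcal A_l$ is the alternating sum of $e^{\ii l\cdot\theta}$ over the Weyl group.

For an integer $a\ge0$ and $\ell\in L$, set
$$u_a(\ell)=\frac1{(a+h+\ell)!\,(a+h-\ell)!},\qquad\varepsilon(\ell)=(-1)^{\ell-h},$$
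with $1/m!=0$ for negative integers $m$. Let $v_a=u_a$ for $SO(2n+1)$, and $v_a=\varepsilon u_a$ otherwise. For $U(N)$, $SO(2n)$ and $USp(2n)$, the next expansion is due to Neretin \cite{Ne}, who allows complex exponents. We give a short proof of the case we need.

\begin{lem}\label{expansion}
For each integer $a\geq0$ there is a constant $C_a\neq0$ such that
$$F^a=C_a\sum_l d_l\,\Big(\prod_{j=1}^rv_a(l_j)\Big)\chi_l .$$
\end{lem}

\begin{proof}
Let $\phi(\theta)=\sin^{2a+2h}(\theta/2)$, with the cosine in place of the sine for $SO(2n+1)$. By the binomial theorem, $\phi$ is a nonzero multiple of $\sum_{\ell\in L}v_a(\ell)e^{\ii\ell\theta}$. Consider
$$\Phi=\det\big(\phi^{(k)}(\theta_j)\big)_{k\in I,\ j\le r}.$$
By multilinearity, $\Phi$ is a nonzero multiple of
$$\sum_{l\in L^r}\varpi(l)\prod_jv_a(l_j)\,e^{\ii l\cdot\theta}
=\sum_{l\ \text{strictly dominant}}\varpi(l)\prod_jv_a(l_j)\,\mathcal A_l .$$
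The equality holds because $\varpi$ is alternating under the Weyl group, and $v_a$ is even outside the unitary case. The term $l=\rho$ is nonzero, so $\Phi\neq0$.

Let $\mathcal E$ be the space of trigonometric sums with frequencies in $L\cap[-h,h]$, restricted to even sums for $SO(2n)$ and to odd sums for $SO(2n+1)$ and $USp(2n)$. It has dimension $r$. For any basis $(f_i)$ of $\mathcal E$, the determinant $\det(f_i(\theta_j))$ is a multiple of $\mathcal A_\rho$.

Every $k\in I$ satisfies $k\le2h$. So $\phi^{(k)}$ equals $\sin^{2a}(\theta/2)$, respectively $\cos^{2a}(\theta/2)$, times a homogeneous polynomial of degree $2h$ in $\sin(\theta/2)$ and $\cos(\theta/2)$. This second factor has frequencies in $L\cap[-h,h]$, and outside the unitary case it has the parity of $k$. It therefore lies in $\mathcal E$. Thus $\Phi$ is a multiple of $F^a\mathcal A_\rho$, and it remains to divide by $\mathcal A_\rho$.
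\end{proof}

For functions of three nonnegative integers $a,b,c$, write $f\doteq g$ if $f=\lambda_1(a)\lambda_2(b)\lambda_3(c)\,g$ for some nowhere vanishing $\lambda_1,\lambda_2,\lambda_3$. The factors lost in this way will be recovered from \eqref{KS}. Put
$$M(a,b,c)=\E[Z_1^aZ_2^bZ_3^c],\qquad w=\varepsilon\,u_au_bu_c,\qquad s_k=\sum_{\ell\in L}\ell^kw(\ell).$$
For $\kappa\in\{0,1,2\}$, let $D_{n,\kappa}=\det(s_{\kappa+2i+2j})_{0\le i,j<n}$, computed with $h=n-1+\kappa/2$. An empty determinant is $1$.

\begin{lem}\label{reduction}
For $SO(2n)$, $SO(2n+1)$ and $USp(2n)$ we have $M\doteq D_{n,\kappa}$. For $U(2n)$ we have $M\doteq D_{n,1}^2$, and for $U(2n+1)$ we have $M\doteq D_{n+1,0}\,D_{n,2}$.
\end{lem}

\begin{proof}
Schur's orthogonality relations give
$$\int_\cG d_l\chi_l(xg)\,d_{l'}\chi_{l'}(g^{-1}y)\,d\mu_\cG(g)=\mathbf 1_{l=l'}\,d_l\chi_l(xy).$$
Since $F$ is a class function,
$$M=\E\big[F^a(SG_2^{-1}G_3)\,F^b(G_3^{-1}G_1S)\,F^c(G_1^{-1}G_2S)\big].$$
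Insert the finite expansions of Lemma \ref{expansion}. Integration over $G_3$ produces $d_l\chi_l(SG_2^{-1}G_1S)=d_l\chi_l(G_2^{-1}G_1)$, because $S^2=\Id$. Integration over $G_1$ then gives
$$M\doteq\sum_ld_l\,\chi_l(S)\prod_j(v_av_bv_c)(l_j).$$

If $S=\Id$, then $\chi_l(S)=d_l$ and $v_av_bv_c=w$. For $SO(2n+1)$, we have $\chi_l=\det(\sin l_i\theta_j)/\det(\sin\rho_i\theta_j)$, and $\sin(\ell(\pi+\varphi))=(-1)^{\ell-1/2}\cos(\ell\varphi)$ for $\ell\in L$. Letting all the angles tend to $\pi$, we find
$$\chi_l(S)=\pm\frac{\Delta(l^2)}{\Delta(\rho^2)}\prod_j\varepsilon(l_j),$$
with a sign independent of $l$. Therefore
$$M\doteq\sum_l\Delta(l)^2\prod_jw(l_j)\quad\text{for }U(N),\qquad
M\doteq\sum_l\Delta(l^2)^2\prod_jl_j^\kappa w(l_j)\quad\text{otherwise}.$$

Now $w(-\ell)=(-1)^{2h}w(\ell)$. So each summand is invariant under the Weyl group, and it vanishes on the walls. We may thus sum over all of $L^r$. Andr\'eief's identity gives $M\doteq D_{n,\kappa}$ outside the unitary case, and $M\doteq\det(s_{i+j})_{0\le i,j<N}$ for $U(N)$.

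In the last determinant, list the even indices first. If $N=2n+1$, then $h=n$, the odd moments vanish, and the matrix is block diagonal with determinant $D_{n+1,0}D_{n,2}$. If $N=2n$, then $h=n-\frac12$, the even moments vanish, and the matrix is block antidiagonal with determinant $\pm D_{n,1}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}.}
The next evaluation belongs to the family of multiple Dougall sums; see \cite{vD} and the references there. We derive it from the sum in one variable.

\begin{lem}\label{evaluation}
For $\kappa\in\{0,1,2\}$ and $n\ge1$,
$$D_{n,\kappa}\doteq\prod_{q=n+\kappa}^{2n+\kappa-1}K_q(a,b,c).$$
\end{lem}

\begin{proof}
For integers $x,y,z\geq0$, let
$$\Sigma(x,y,z)=\sum_{\ell\in\frac\kappa2+\ZZ}(-1)^{\ell-\kappa/2}\,\ell^\kappa
\prod_{m=x,y,z}\frac1{(m+\frac\kappa2+\ell)!\,(m+\frac\kappa2-\ell)!}.$$
The summand is even in $\ell$. Group the terms $\ell=\pm(k+\kappa/2)$ for $k\ge0$. The number of terms in a group, multiplied by $|\ell|^\kappa$, is $1,2,2,\dots$ for $\kappa=0$, is $2k+1$ for $\kappa=1$, and is $2(k+1)^2$ for $\kappa=2$. In each case it equals $\kappa!\,\delta_{\kappa+1}(k)$. Moreover
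$$\frac1{(m+\kappa+k)!\,(m-k)!}=\frac{(-1)^k(-m)_k}{(\kappa+1+m)_k\,(m+\kappa)!\,m!}.$$
So \eqref{dougall} with $q=\kappa+1$ yields
\begin{equation}\label{dixon}
\Sigma(x,y,z)=\frac{(x+y+z+\kappa)!}{x!\,y!\,z!\,(x+y+\kappa)!\,(y+z+\kappa)!\,(z+x+\kappa)!}.
\end{equation}

The polynomial $\prod_{t=0}^{i-1}((a+h-t)^2-\ell^2)$ has degree $i$ in $\ell^2$ and leading coefficient $\pm1$. Multiplying $u_a(\ell)$ by it replaces $a$ by $a-i$ in the two factorials. By row operations, we may put this polynomial in place of $\ell^{2i}$ in $D_{n,\kappa}$, changing at most the sign. Do the same with $b$ on the columns, and reverse the order of the rows and of the columns. As $h=n-1+\kappa/2$, we obtain
$$D_{n,\kappa}=\pm\det\big(\Sigma(a+i,\,b+j,\,c+n-1)\big)_{0\le i,j<n}.$$

Apply \eqref{dixon} and extract the factors that depend only on the row or only on the column. With $X=a+b+c+n+\kappa$ and $Y=a+b+\kappa+1$, this gives
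$$D_{n,\kappa}\doteq\det\left(\frac{\Gamma(X+i+j)}{\Gamma(Y+i+j)}\right)
\prod_{j=0}^{n-1}\frac1{\Gamma(a+c+n+\kappa+j)\,\Gamma(b+c+n+\kappa+j)}.$$
In \eqref{hankel}, the factors $(Y-X)_j=(1-n-c)_j$ depend only on $c$, and they are nonzero because $j\le n-1$. Hence
$$D_{n,\kappa}\doteq\prod_{q=n+\kappa}^{2n+\kappa-1}\frac{\Gamma(q+a+b+c)}{\Gamma(q+a+b)\Gamma(q+b+c)\Gamma(q+c+a)},$$
which is the assertion.
\end{proof}

Comparing Lemmas \ref{reduction} and \ref{evaluation} with the list $\mathcal P$, we see that in all five cases
$$M(a,b,c)=\lambda_1(a)\lambda_2(b)\lambda_3(c)\prod_{(p,q)\in\mathcal P}K_q(a,b,c).$$
Since $M(0,0,0)=1$ and $K_q=1$ on the coordinate axes,
$$\lambda_1(a)\lambda_2(b)\lambda_3(c)=M(a,0,0)\,M(0,b,0)\,M(0,0,c).$$
Together with \eqref{KS}, this proves \eqref{mainmom} for nonnegative integers $a,b,c$.

It remains to identify the law. For $\Re a\ge0$ we have $\E\,\beta_{p,\,q/2-p}^a=(p)_a/(q/2)_a$. Malmst\'en's formula reads
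$$\log\frac{(p)_a}{(p')_a}=\int_0^\infty(e^{-at}-1)\,\frac{e^{-pt}-e^{-p't}}{t(1-e^{-t})}\,dt\qquad(p,p'>0).$$
Add the two cases $p=n\pm\frac12$, $p'=n$, and use $(1-e^{-t/2})^2/(1-e^{-t})=\tanh(t/4)$. We get
$$\E\,e^{-aY_n}=\frac{(n-\frac12)_a\,(n+\frac12)_a}{(n)_a^2}.$$
Thus $\E\,W^a=\prod_{\mathcal P}(p)_a/(q/2)_a$ in every case. By \eqref{sphere}, the right side of \eqref{mainlaw} has the joint moments \eqref{mainmom} for all $a,b,c$ with nonnegative real parts.

The two sides of \eqref{mainlaw} are bounded and have the same moments of integer order, so they have the same law. This in turn gives \eqref{mainmom} for complex exponents. \qed

\subsection{Large matrices.}
The exact formula shows how fast the three determinants decouple.

\begin{cor}
Let $\cG$ run through one of the families in the table, and let $N$ be the size of the matrices. Put $\eta=2$ for $U(N)$ and $\eta=1$ otherwise. Uniformly for bounded $a,b,c$ with nonnegative real parts,
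$$\frac{\E[Z_1^aZ_2^bZ_3^c]}{\E Z_1^a\ \E Z_2^b\ \E Z_3^c}=1-\eta\,\frac{abc}N+O(N^{-2}).$$
In particular, on $U(N)$ the vector $(\log Z_1,\log Z_2,\log Z_3)/\sqrt{2\log N}$ converges in law to a standard Gaussian vector of $\RR^3$.
\end{cor}

\begin{proof}
The ratio is $\prod_{\mathcal P}K_q$, and $\log K_q$ is a third difference of $\log\Gamma$. With $\psi=\Gamma'/\Gamma$,
$$\log K_q=abc\int_{[0,1]^3}\psi''(q+t_1a+t_2b+t_3c)\,dt=-\frac{abc}{q^2}+O(q^{-3}).$$
Up to a bounded number of terms at the ends, $q$ runs $\eta$ times through the integers between $N/2$ and $N$. So $\sum q^{-2}=\eta/N+O(N^{-2})$. For the last assertion, take imaginary exponents and apply the central limit theorem of \cite{KS1} to each coordinate.
\end{proof}

\section{The reflection condition, a converse}

\subsection{Arbitrary compact groups.}
Without reflections, an inequality takes the place of \eqref{old}. Its case of equality determines when the recursion holds. Let $J=\diag(1,-1,\dots,-1)$.

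\begin{thm}\label{converse}
Let $\cG$ be any closed subgroup of $U(N)$, $N\ge2$, and let $G\sim\mu_\cG$ and $H\sim\mu_\cH$ be independent.
\begin{enumerate}
\item For every integer $k\geq1$,
$$\E|\det(\Id-G)|^{2k}\le\E|1-\langle e,Ge\rangle|^{2k}\ \E|\det(\Id+H)|^{2k}.$$
\item The following are equivalent:
\begin{enumerate}
\item equality holds in {\rm(1)} for every $k$;
\item $R_xJ\in\cG$ for every $x\neq e$ in $\cG e$;
\item $\det(\Id-G)\law(1-\langle e,Ge\rangle)\det(\Id+H)$.
\end{enumerate}
\item If $-\Id\in\cG$, then \eqref{old} holds if and only if {\rm(R)} holds.
\end{enumerate}
\end{thm}

\begin{proof}
For $g\in\cG$ with $ge\ne e$, write $g=R_{ge}(1\oplus U_g)$ with $U_g\in U(N-1)$. If $ge=e$, put $U_g=\Id$. The deterministic identity behind \eqref{old} (see the proof of \cite[Lemma 2]{Ewens}) is
$$\det(\Id-R_x(1\oplus U))=(1-\langle e,x\rangle)\det(\Id-U),\qquad U\in U(N-1).$$
Since $G(1\oplus H)\sim\mu_\cG$, it gives
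\begin{equation}\label{general}
\det(\Id-G)\law(1-\langle e,Ge\rangle)\det(\Id-U_GH).
\end{equation}

Let $\Lambda$ be the exterior algebra of $\CC^{N-1}$, and let $\tau_k$ be the representation $(\Lambda\otimes\overline\Lambda)^{\otimes k}$ of $U(N-1)$. Its character is $|\det(\Id+U)|^{2k}$. The operator $P_k=\E\,\tau_k(H)$ is an orthogonal projection. For fixed $U$, therefore,
$$\E|\det(\Id-UH)|^{2k}=\mathrm{tr}\big(\tau_k(-U)P_k\big)\le\mathrm{tr}\,P_k=\E|\det(\Id+H)|^{2k}.$$
With \eqref{general}, this proves (1).

Equality in the last display means that $\tau_k(-U)P_k=P_k$, that is, $\E\,\tau_k(-UH)=\E\,\tau_k(H)$. The coefficients of the $\tau_k$ span all polynomials in the matrix entries and their conjugates. So equality for all $k$ forces $-UH\law H$, whence $-U\in\cH$.

Thus (a) implies $-U_g\in\cH$ for almost every $g$ with $ge\ne e$. By continuity this holds for every such $g$. As $g=R_{ge}J(1\oplus(-U_g))$, this property is equivalent to (b). By \eqref{general} it implies (c), and (c) implies (a).

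For (3), sufficiency is \cite[Theorem 1.2]{BNR}. Conversely, suppose that $-\Id\in\cG$ and that \eqref{old} holds. Then $2^N$ belongs to the support of both sides. By compactness, some element $H_0$ of $\cH$ has $|\det(\Id-H_0)|=2^{N-1}$, so $H_0=-\Id_{N-1}$. Hence $J\in\cG$ and $-H\law H$. Now \eqref{old} is (c), and (b) is (R).
\end{proof}

\begin{rem}
Condition (b) holds for $SO(2n)$, which contains no reflection. The assumption in (3) cannot simply be dropped: for the cyclic permutations of three coordinates, (R) fails and both sides of \eqref{old} vanish.
\end{rem}

\subsection{Groups with irreducible identity component.}
Among such groups, (R) applies only to two families, and the results of Section 1 cover both. The statement is close in spirit to the description of infinite real reflection groups by Eaton and Perlman \cite{EP}.

\begin{prop}
Let $\cG$ be a closed subgroup of $U(N)$, $N\geq2$, whose identity component $\cG^\circ$ acts irreducibly on $\CC^N$. If {\rm(R)} holds, then $\cG$ is $U(N)$ or a conjugate of $O(N)$.
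\end{prop}

\begin{proof}
Let $\fg$ be the Lie algebra of $\cG$. For $\xi\in\fg$ put $v=\xi e$ and $x(t)=\exp(t\xi)e$. Groups of isometries of a subspace are extended complex linearly, and by the identity on the orthogonal complement of its complex span.

Suppose first that $\langle v,e\rangle\neq0$ for some $\xi$. This number is purely imaginary, and $R_{x(t)}=\Id+t\,vv^*/\langle v,e\rangle+O(t^2)$. So $\ii vv^*\in\fg$. Choose a complex subspace $V\ne0$ of maximal dimension with $\mathfrak u(V)\subset\fg$, and assume $V\neq\CC^N$. By irreducibility, some element of $\cG^\circ$ close to $\Id$ sends a vector of $V$ to $y=y_1+y_2$, with $0\ne y_1\in V$ and $0\neq y_2\perp V$. Then $\ii yy^*\in\fg$. Conjugating by $-\Id_V$ and subtracting gives $\ii(y_1y_2^*+y_2y_1^*)\in\fg$, and hence also $\ii y_2y_2^*\in\fg$. These elements, their conjugates under $U(V)$, and $\mathfrak u(V)$ span $\mathfrak u(V\oplus\CC y_2)$. This contradicts maximality, so $\cG=U(N)$.

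Suppose now that the nonzero real space $\mathcal T=\fg e$ is orthogonal to $e$. The Hermitian product is real on $\mathcal T$, because $\langle e,[\xi,\xi']e\rangle=0$ for $\xi,\xi'\in\fg$. If $v=\xi e$ is a unit vector, then $R_{x(t)}$ tends to $\sigma_v=\Id-2vv^*$ as $t\to0$. Hence $O(\mathcal T)\subset\cG$. Let $\sigma=-\Id_{\mathcal T}\in O(\mathcal T)$, and put
$$\xi_1=\tfrac12(\xi-\sigma\xi\sigma),\qquad u=-\xi_1v.$$
Then $\xi_1e=v$, $u\perp\mathcal T$, $\langle u,e\rangle=1$, and
$$\tfrac12(\xi_1-\sigma_v\xi_1\sigma_v)=vu^*-uv^*\in\fg.$$
The conjugates of this element under $O(\mathcal T)$ generate $\mathfrak{so}(E)$, where $E=\mathcal T\oplus\RR u$.

Write $e=u/|u|^2+e'$, so that $e'\perp E$. The orbit $SO(E)e$ is a sphere with centre $e'$ and dimension $\dim\mathcal T$. It therefore equals the connected manifold $\cG^\circ e$, which has the same dimension. Its barycentre $e'$ is fixed by $\cG^\circ$, so $e'=0$. It follows that $\cG^\circ$ preserves $E$, that $E$ spans $\CC^N$, and that $\cG^\circ=SO(E)$. Since $\sigma_v\in\cG$, we have $O(E)\subset\cG$.

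Finally, $\cG$ normalizes $SO(E)$, whose invariant bilinear form is unique up to a scalar by Schur's lemma. So every element of $\cG$ is a scalar multiple of an element of $O(E)$. If $\zeta\,\Id\in\cG$ with $\zeta\neq1$, then $R_{\zeta e}=\diag(\zeta,1,\dots,1)$ must be of this form, which forces $\zeta=-1$. Hence $\cG=O(E)$.
\end{proof}

\end{document}
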